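# Can Bandwidth Selection Lower the Constant in the Law of the Iterated Logarithm for $L_p$-Norms of Kernel Distribution Function Estimators?

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the kernel estimator of a continuous cumulative distribution function (CDF) $F$, built from a probability kernel with mean zero and finite variance. For $1\le p<\infty$, we ask whether a bandwidth depending on the data, and even on $F$, can give a smaller constant in the law of the iterated logarithm (LIL) for the $L_p(dF)$ error than the empirical CDF does. This happens for some continuous $F$ if and only if the sine transform of the kernel changes sign on $(0,\infty)$. It never happens when $F$ has a continuous density, or in the supremum norm. We also identify the $F$ for which the LIL of the empirical CDF carries over to all bandwidths with $nh_n^4/\log\log n\to0$. They are exactly those with a density $f$ such that $f^{1+1/p}$ has a weak derivative in $L_p(\mathbb R)$ when $p>1$, or $f^2$ has bounded variation when $p=1$.

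**Keywords:** $L_p$-norm; LIL; kernel estimator; oracle bandwidth; superefficiency; saturation

**MSC:** 60F15; 62G05; 41A40

## 1. Introduction

Let $X_1,X_2,\dots$ be independent observations from a continuous CDF $F$, and let $F_n$ be the empirical CDF of the first $n$ of them. Write

$$a_n=\sqrt{\frac{2\log\log n}{n}},\qquad \|\psi\|_{p,F}=\Big(\int|\psi|^p\,dF\Big)^{1/p},\qquad \|\psi\|_{\infty,F}=\sup_{x\in\mathbb R}|\psi(x)|.$$

The almost sure (a.s.) size of the error of $F_n$ is given by

$$\limsup_{n\to\infty}a_n^{-1}\|F_n-F\|_{p,F}=C(p)\quad\text{a.s.}\tag{1}$$

Smirnov (1944) [1] and Chung (1949) [2] found $C(\infty)=1/2$, and Finkelstein (1971) [3] found $C(2)=1/\pi$. For $1\le p<\infty$, Gajek, Kałuszka and Lenic (1996) [4] obtained

$$C(p)=\frac12\Big(\frac{p(p+2)}{\pi}\Big)^{1/2}\Big(\frac2{p+2}\Big)^{1/p}\frac{\Gamma(1/p+1/2)}{\Gamma(1/p)}.$$

Given a probability density $k$ with CDF $G$, the kernel estimator of Nadaraya (1964) [5] and Yamato (1973) [6] is

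$$\hat F_{n,h}(x)=\frac1n\sum_{i=1}^nG\Big(\frac{x-X_i}{h}\Big),\qquad h>0.$$

Its LIL in the supremum norm was studied by Winter (1979) [7] and Degenhardt (1993) [8]. Mason and Swanepoel (2013) [9] proved limit laws that are uniform in the bandwidth. For finite $p$, Cheng (2024) [10] showed that

$$\limsup_{n\to\infty}a_n^{-1}\|\hat F_{n,h_n}-F\|_{p,F}=C(p)\quad\text{a.s.}\tag{2}$$

if $F''$ is bounded, $k$ has mean zero and finite variance, and

$$nh_n^4/\log\log n\to0.\tag{3}$$

These results give conditions under which smoothing does no harm. We ask whether it can help: **can any choice of bandwidth make the constant smaller than $C(p)$?**

For mean squared error, ordinary kernels give a gain of second order at smooth $F$; see Azzalini (1981) [11]. Shirahata and Chu (1992) [12] showed that this gain need not appear in the realized integrated squared error. Chacón, Monfort and Tenreiro (2014) [13] obtained a first-order gain in mean integrated squared error, using signed kernels and band-limited distributions.

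We keep the kernels of [10], but allow every continuous $F$ and every bandwidth. A first-order gain is then conceivable, because a random bandwidth might use the bias to cancel part of the realized error. We find exactly the kernels for which this can occur. We also replace the boundedness of $F''$ in [10] by a necessary and sufficient condition. To our knowledge, neither question has been treated before.

Section 2 states the results, and Section 3 proves them.

## 2. Assumptions and the Main Results

Our only assumption on the kernel is that of [10].

**Assumption 1.** *The kernel $k$ is a probability density with $\int zk(z)\,dz=0$ and $\sigma^2=\int z^2k(z)\,dz<\infty$.*

Define the sine transform of the kernel and the oracle constant by

$$s(t)=\int\sin(tz)\,k(z)\,dz,\qquad \Lambda_p(F,k)=\limsup_{n\to\infty}\,a_n^{-1}\inf_{h>0}\|\hat F_{n,h}-F\|_{p,F}.$$

The infimum may be taken over rational $h$, and $\Lambda_p(F,k)$ is a.s. constant by the Hewitt–Savage law. It is the least constant attainable by a bandwidth that depends on the sample and on $F$. Letting $h\to0$ gives

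$$\inf_{h>0}\|\hat F_{n,h}-F\|_{p,F}\le\|F_n-F\|_{p,F},\tag{4}$$

so $\Lambda_p(F,k)\le C(p)$.

**Theorem 1.** *Let Assumption 1 hold.*

*(i) If $s\ge0$ on $(0,\infty)$, or $s\le0$ on $(0,\infty)$, then $\Lambda_p(F,k)=C(p)$ for every continuous $F$ and every $1\le p<\infty$.*

*(ii) If $s$ takes both signs on $(0,\infty)$, there is a continuous $F$ such that $\Lambda_p(F,k)<C(p)$ for every $1\le p<\infty$.*

Symmetric kernels have $s\equiv0$, which gives the following consequence.

**Corollary 1.** *Let $k$ be symmetric and satisfy Assumption 1. For every continuous $F$ and all positive, possibly random, bandwidths $h_n$,*

$$\limsup_{n\to\infty}\frac{\|\hat F_{n,h_n}-F\|_{1,F}}{a_n}\ge\frac{\sqrt3}6\qquad\text{and}\qquad\limsup_{n\to\infty}\frac{\|\hat F_{n,h_n}-F\|_{2,F}}{a_n}\ge\frac1\pi\quad\text{a.s.}$$

**Remark 1.** Both cases of Theorem 1 occur among asymmetric kernels. The kernel equal to $\frac16e^{-z/2}$ for $z>0$ and $\frac23e^z$ for $z<0$ has $s(t)=-2t^3/\{(1+t^2)(1+4t^2)\}$, so (i) applies. The kernel $e^{-z-1}I(z>-1)$ has $s(t)=(t\cos t-\sin t)/(1+t^2)$, so (ii) applies.

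Part (ii) is a superefficiency statement, since the bandwidth rule is tailored to $F$. The distribution we construct is of Cantor type. The next result shows that some irregularity is needed, and that $p$ must be finite.

**Theorem 2.** *Let Assumption 1 hold. Then $\Lambda_\infty(F,k)=1/2$ for every continuous $F$. If $F$ has a continuous density on $\mathbb R$, then $\Lambda_p(F,k)=C(p)$ for every $1\le p<\infty$.*

We do not settle whether the $F$ in Theorem 1(ii) can have a discontinuous density.

For $1<p<\infty$, let $\mathcal F_p$ be the class of CDFs with a density $f$ such that $f^{1+1/p}$ is locally absolutely continuous with derivative in $L_p(\mathbb R)$. Let $\mathcal F_1$ be the class of CDFs with a density $f$ such that $f^2$ has bounded variation.

**Theorem 3.** *Let Assumption 1 hold, let $F$ be continuous, and let $1\le p<\infty$.*

*(i) If $F\in\mathcal F_p$, then (2) holds for all positive, possibly random, bandwidths that satisfy (3) a.s.*

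*(ii) If $F\notin\mathcal F_p$, there is a nonrandom, nonincreasing sequence $h_n$ satisfying (3) for which the upper limit in (2) is infinite a.s.*

**Remark 2.** For continuously differentiable $f$, the condition is $\int|f'|^pf\,dx<\infty$. The uniform distribution belongs to $\mathcal F_p$ only for $p=1$. The gamma distribution with shape $\nu$ belongs to $\mathcal F_1$ exactly when $\nu\ge1$, and to $\mathcal F_p$, $p>1$, exactly when $\nu>2p/(p+1)$.

**Remark 3.** Theorem 3 rests on a saturation theorem: the bias is $O(h^2)$ in $L_p(dF)$ if and only if $F\in\mathcal F_p$. Saturation in translation-invariant norms is classical; see Butzer and Nessel (1971) [14]. Here the norm depends on $F$, and its weight may vanish or be singular. The use of Wiener's lemma in inverse approximation theorems goes back to Shapiro (1969) [15].

## 3. Proof

We write $\|\cdot\|_p$ for Lebesgue norms, $V$ for total variation, $\tilde\psi(t)=\int e^{itz}\psi(z)\,dz$ for the Fourier transform, and $\psi_h(z)=h^{-1}\psi(z/h)$ for the rescaling of a kernel $\psi$. The letter $c$ denotes positive constants that do not depend on $h$. Let $Z$ have density $k$, and put

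$$Q(h)=\sup_x\{F(x+h)-F(x)\}.$$

Then $Q(h)\to0$ as $h\to0$, and $Q(th)\le(1+t)Q(h)$ for $t>0$. Set

$$L(z)=G(z)-I(z\ge0),\qquad m(z)=\frac2{\sigma^2}\int_{-\infty}^zL(y)\,dy.$$

Assumption 1 gives

$$|L(z)|\le\min(1,\sigma^2/z^2),\qquad \int L=0,\qquad -zL(z)\ge0,\qquad -\int zL(z)\,dz=\sigma^2/2.$$

Thus $m$ is a continuous probability density, nondecreasing on $(-\infty,0]$ and nonincreasing on $[0,\infty)$. Let $\rho_h=dF*m_h$ and $\kappa_h=dF*k_h$. The bias $b_h=F*k_h-F$ satisfies

$$b_h(x)=\int L\Big(\frac{x-y}h\Big)\,dF(y)=\frac{\sigma^2h^2}2\,\rho_h'(x).\tag{5}$$

The transform $\tilde L(t)=(1-\tilde k(t))/(it)$ vanishes only at $t=0$. We use two standard facts of Wiener's theory; see Rudin (1962) [16], Chapters 2 and 7.

**(W1)** For each compact $J\subset\mathbb R\setminus\{0\}$, there is $v\in L_1(\mathbb R)$ with $\tilde v\tilde L=1$ on $J$.

**(W2)** The functions $v*L$, $v\in L_1(\mathbb R)$, are dense in $\{u\in L_1(\mathbb R):\int u=0\}$.

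The probabilistic input is Finkelstein's theorem [3]. Put

$$g_n(u)=\frac1{na_n}\sum_{i=1}^n\{I(F(X_i)\le u)-u\},$$

so that $F_n-F=a_ng_n(F)$ a.s. The theorem states that, a.s., $(g_n)$ is relatively compact in the uniform norm, with set of limit points

$$\mathcal K=\Big\{g\text{ absolutely continuous on }[0,1]:\ g(0)=g(1)=0,\ \int_0^1(g')^2\le1\Big\}.$$

We fix an outcome for which these statements hold and $\Lambda_p$ takes its a.s. value.

By (1), $C(p)=\max_{\mathcal K}\|g\|_p$. Call a maximizer *extremal*. For finite $p$, an extremal $g$ has no zero in $(0,1)$. Indeed, the least concave majorant of $|g|$ is obtained by linear interpolation on disjoint intervals, so it belongs to $\mathcal K$. By maximality it equals $|g|$, which is therefore concave.

**Lemma 1.** *For $1\le p<\infty$,*

$$\int|b_h|^p\kappa_h\,dx=\|b_h\|_{p,F}^p\qquad\text{and}\qquad\|b_h\|_\infty^{p+1}\le(p+1)\|b_h\|_{p,F}^p.\tag{6}$$

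*For $1\le p\le\infty$, if $\|b_{h_j}\|_{p,F}\to0$, then $h_j\to0$.*

**Proof.** The function $b_h$ is continuous, has bounded variation and vanishes at $\pm\infty$. Hence $\int|b_h|^p\,db_h=0$, which is the identity in (6).

If $b_h(x_0)=d>0$, then $F(x_0)+d\le1$, and $b_h(x)\ge F(x_0)+d-F(x)$ for $x\ge x_0$. So $\|b_h\|_{p,F}^p\ge\int_0^d(d-u)^p\,du$. A negative value is handled in the same way, using $x\le x_0$. This proves the inequality.

If $\|b_{h_j}\|_{p,F}\to0$, it follows that $b_{h_j}\to0$ uniformly. A limit point $h\in(0,\infty)$ of $(h_j)$ would give $F*k_h=F$, and hence $\tilde k=1$ near zero. The limit point $\infty$ would give $F\equiv G(0)$. Both are impossible. □

**Lemma 2.** *If $g_n\to g\in\mathcal K$ and $h_n\to0$ along a subsequence, then along it*

$$\big\|a_n^{-1}(\hat F_{n,h_n}-F)-g(F)-a_n^{-1}b_{h_n}\big\|_\infty\to0.\tag{7}$$

*For each $g\in\mathcal K$ and $1\le p\le\infty$, there are positive $h_j\to0$ and $\varepsilon_j\to0$ such that $v_j=b_{h_j}/\varepsilon_j$ satisfies*

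$$\limsup_{j\to\infty}\|g(F)+v_j\|_{p,F}\le\Lambda_p(F,k).\tag{8}$$

*In particular, $\|v_j\|_{p,F}$ is bounded.*

**Proof.** We have

$$\hat F_{n,h}-F=a_n\,g_n(F)*k_h+b_h.\tag{9}$$

This gives (7), because $g(F)$ is bounded and uniformly continuous.

For (8), take a subsequence along which $g_n\to g$, and let $h_n$ attain the infimum in (4) up to $o(a_n)$. By (4) and (9), $\|b_{h_n}\|_{p,F}=O(a_n)$. Lemma 1 gives $h_n\to0$, and (7) applies. □

The next two lemmas relate the bias to the classes $\mathcal F_p$.

**Lemma 3.** *If $F\in\mathcal F_p$, then $\|b_h\|_{p,F}\le ch^2$. If also $p>1$, then $h^{-2}b_h$ converges in $L_p(dF)$ to a nonzero limit as $h\to0$.*

**Proof.** Let $D_tf=(f(\cdot+t)-f)/t$. Since $\int L=0$,

$$h^{-2}b_h=\int(-z)L(z)\,D_{-hz}f\,dz.\tag{10}$$

For $a,a'\ge0$ we have $a^{1/p}|a'-a|\le|(a')^{1+1/p}-a^{1+1/p}|$. With $w=f^{1+1/p}$, this gives

$$f^{1/p}|D_tf|\le|D_tw|.\tag{11}$$

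The norm $\|D_tw\|_p$ is at most $\|w'\|_p$ when $p>1$, and at most $V(w)$ when $p=1$. Minkowski's inequality in (10) proves the bound.

Let $p>1$. As $t\to0$, we have $D_tw\to w'$ in $L_p(\mathbb R)$, and $D_tf\to f'$ a.e. on $\{f>0\}$. By (11) and generalized dominated convergence, $D_tf\to f'$ in $L_p(dF)$. Dominated convergence in (10) then gives $h^{-2}b_h\to\sigma^2f'/2$ in $L_p(dF)$. If this limit were zero, then $w'=0$ a.e., and the density would be constant. □

**Lemma 4.** *Let $1<p<\infty$, and let $F$ have a bounded density $f$. If $\|b_h\|_{p,F}=O(h^2)$ along some sequence $h\to0$, then $F\in\mathcal F_p$.*

**Proof.** We work along this sequence. By (6), $\|b_h\|_\infty=O(h^{2p/(p+1)})=o(h)$. Given $\eta>0$, use (W2) to choose $v$ with $\|k-m-v*L\|_1<\eta$. Then

$$\delta_h:=\|\kappa_h-\rho_h\|_\infty\le\eta\|f\|_\infty+\|v\|_1\|b_h\|_\infty/h.$$

Hence $\delta_h\to0$. Since $(\rho_h-\delta_h)_+\le\kappa_h$, (5) and (6) give

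$$\int|\rho_h'|^p(\rho_h-\delta_h)_+\,dx\le ch^{-2p}\int|b_h|^p\kappa_h\,dx=O(1).$$

So the functions $(\rho_h-\delta_h)_+^{1+1/p}$ have derivatives bounded in $L_p(\mathbb R)$. They converge to $f^{1+1/p}$ locally in $L_1$. By weak compactness, the distributional derivative of $f^{1+1/p}$ lies in $L_p(\mathbb R)$. □

The sine transform enters through the even part of $L$. Away from zero, this is the bounded, continuous, integrable function

$$S(z)=\tfrac12\{G(z)+G(-z)-1\},\qquad\text{with}\quad\tilde S(t)=-s(t)/t,\quad\tilde S(0)=0.$$

If $s\le0$ on $(0,\infty)$, then $\tilde S\ge0$, so $S$ is positive definite. Since $F$ has no atoms, in that case

$$\iint\psi(x)\psi(y)L\Big(\frac{x-y}h\Big)\,dF(x)\,dF(y)\ge0\tag{12}$$

for every bounded, real, measurable $\psi$.

**Lemma 5.** *Suppose that $s\le0$ on $(0,\infty)$.*

*(i) For each Lipschitz $\psi$ on $[0,1]$, we have $\int\psi(F)^2b_h\,dF\ge-c_\psi Q(h)^2$.*

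*(ii) If $1<p<\infty$ and $F\notin\mathcal F_p$, then $Q(h)^2=o(\|b_h\|_{p,F})$ as $h\to0$.*

**Proof.** (i) Insert (5), and replace $\psi(F(x))^2$ by $\psi(F(x))\psi(F(y))$. The resulting integral is nonnegative by (12). For $y\ne x$, the number $|L((x-y)/h)|$ is the probability that $y$ lies between $x$ and $x-hZ$. The error of the replacement is therefore at most a constant times

$$\begin{aligned}\iint|F(x)-F(y)|\,\Big|L\Big(\frac{x-y}h\Big)\Big|\,dF(y)\,dF(x)&=\frac12\int E\{F(x)-F(x-hZ)\}^2\,dF(x)\\&\le\frac12E(1+|Z|)^2\,Q(h)^2.\end{aligned}$$

(ii) Suppose that $\|b_h\|_{p,F}\le MQ(h)^2$ along a sequence $h\to0$. We show that $F\in\mathcal F_p$.

Fix $r>0$ with $G(-r)>0$. Choose an interval $[y_1,y_2]$ of length $rh$ and mass $q=Q(rh)$, and let $y$ divide it into two parts of equal mass. Note that $q\ge Q(h)/(1+1/r)$. Put

$$A(x)=\iint_{w\le x<v}P(hZ>v-w)\,dF(v)\,dF(w).$$

For $x\le y_1$, write

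$$\int_x^yb_h\,dF=\int_x^y\int L\Big(\frac{v-w}h\Big)\,dF(w)\,dF(v).$$

The part with $x<w\le y$ is nonnegative by (12). The part with $w>y$ is at least $G(-r)q^2/4\ge2c_0Q(h)^2$, where $c_0>0$ is fixed. The part with $w\le x$ is at least $-A(x)$. Hölder's inequality now gives

$$A(x)\ge Q(h)^2\big\{2c_0-M(F(y)-F(x))^{1-1/p}\big\}.$$

Define $\delta>0$ by $M\delta^{1-1/p}=c_0$. Then $A\ge c_0Q(h)^2$ on the interval

$$I_h=\{x\le y_1:F(y)-F(x)\le\delta\}.$$

Since $A(x)\le F(x)\to0$ as $x\to-\infty$, we must have $F(y)>\delta$. Thus $I_h$ has mass $\delta-q/2\ge\delta/2$ for small $h$. By uniform continuity of $F$, its length is at least some fixed $\ell>0$. Fubini's theorem gives

$$\begin{aligned}c_0\ell\,Q(h)^2\le\int A\,dx&=\iint_{w<v}(v-w)P(hZ>v-w)\,dF(v)\,dF(w)\\&\le E\{h|Z|\,Q(h|Z|)\}\le chQ(h).\end{aligned}$$

Hence $Q(h)\le ch$ along the sequence. Letting $h\to0$ in $Q(t)\le(1+t/h)Q(h)$ shows that $F$ is Lipschitz. Also $\|b_h\|_{p,F}=O(h^2)$ along the sequence, so Lemma 4 applies. □

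**Proof of Theorem 1(i).** Replacing $X_i$ by $-X_i$ and $k(z)$ by $k(-z)$ preserves $\Lambda_p$ and changes the sign of $s$. We may therefore assume $s\le0$ on $(0,\infty)$.

Let $g\ge0$ be extremal, and put $\phi=(g/C(p))^{p-1}$, with $\phi\equiv1$ if $p=1$. For $\varsigma=\pm1$, Hölder's inequality gives

$$\|\varsigma g(F)+v\|_{p,F}\ge C(p)+\varsigma\int\phi(F)\,v\,dF.$$

It suffices to find a sign $\varsigma$ for which the sequence $v_j$ that Lemma 2 associates with $\varsigma g$ satisfies

$$\liminf_{j\to\infty}\ \varsigma\int\phi(F)\,v_j\,dF\ge0.\tag{13}$$

*Case 1: $p=1$.* Take $\varsigma=1$, and use (12) with $\psi\equiv1$.

*Case 2: $p>1$ and $F\notin\mathcal F_p$.* Take $\varsigma=1$. Since $v_j$ is bounded in $L_p(dF)$, Lemma 5(ii) gives $Q(h_j)^2=o(\varepsilon_j)$. By Lemma 5(i), $\liminf\int\psi(F)^2v_j\,dF\ge0$ for every Lipschitz $\psi$. Approximating $\sqrt\phi$ uniformly by such functions proves (13).

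*Case 3: $p>1$ and $F\in\mathcal F_p$.* Let $\beta\ne0$ be the limit in Lemma 3. Choose $\varsigma$ so that $\varsigma\int\phi(F)\beta\,dF\ge0$. Since $v_j$ is bounded and $\beta\ne0$, the positive numbers $h_j^2/\varepsilon_j$ are bounded. Hence $v_j-(h_j^2/\varepsilon_j)\beta\to0$ in $L_p(dF)$, and (13) follows. □

**Proof of Theorem 1(ii).** We construct a distribution whose bias has local averages of alternating sign at successive scales.

*Step 1: two finite patterns.* Since $S$ is integrable and $\tilde S(0)=0$, for $t>0$ we have

$$\lim_{T\to\infty}\frac1T\int_0^T\!\!\int_0^TS(x-y)(1+\cos tx)(1+\cos ty)\,dx\,dy=\tfrac12\tilde S(t).$$

The function $\tilde S$ takes both signs. So for some $T$ there are two continuous probability distributions on $[0,T]$ under which the double integral of $S(x-y)$ is, respectively, positive and negative. Approximate each weakly by the uniform distribution on its quantiles of orders $1/(N+1),\dots,N/(N+1)$. For large $N$ we obtain sets $D_0,D_1\subset[0,T]$, each with $N\ge2$ points, and $\alpha\in(0,1)$ such that

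$$(-1)^iN^{-2}\sum_{d,d'\in D_i}S(d-d')\ge3\alpha,\qquad i=0,1.\tag{14}$$

Let $\delta>0$ be a lower bound for the spacings within each set.

*Step 2: the distribution.* Let $\xi_0,\xi_1,\dots$ be independent, with $\xi_j$ uniform on $D_{j\bmod2}$. Let $F$ be the CDF of $\sum_{j\ge0}\theta^j\xi_j$, where $\theta\in(0,1/2)$ is so small that

$$2T\theta\le\frac\delta2,\qquad2\sigma^2\sum_{l\ge1}\Big(\frac{2\theta}{l\delta}\Big)^2\le\alpha,\qquad\sup_{|z-z'|\le2T\theta}|S(z)-S(z')|\le\alpha.\tag{15}$$

Fixing $\xi_0,\dots,\xi_{j-1}$ divides the support into $N^j$ cells of mass $N^{-j}$. By the first condition in (15), the convex hulls of these cells are separated by gaps of at least $\delta\theta^{j-1}/2$. In particular, $F$ is continuous.

Put $\gamma_j=N^jb_{\theta^j}$, and let $x$ lie in a cell $B$ of order $j\ge1$. If $y$ lies in the $l$-th cell to the left or right of $B$, then $|x-y|/\theta^j\ge l\delta/(2\theta)$. By (5), the bound $|L(z)|\le\sigma^2/z^2$ and (15), the other cells contribute at most $\alpha$ in absolute value to $\gamma_j(x)$.

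The contribution of $B$ itself is at most $1$ in absolute value. Its $F$-average over $B$ is $ES(Y-Y')$, where $Y,Y'$ are independent copies of $\sum_{i\ge j}\theta^{i-j}\xi_i$. This sum exceeds $\xi_j$ by a number in $[0,2T\theta]$. From (14) and (15) we conclude that

$$|\gamma_j|\le2\quad F\text{-a.e.},\qquad(-1)^j\int_B\gamma_j\,dF\ge\alpha N^{-j}.$$

Since $F$ varies by $N^{-j}$ on each cell, every continuous $\phi\ge0$ on $[0,1]$ satisfies

$$\liminf_{j\to\infty}\,(-1)^j\int\phi(F)\,\gamma_j\,dF\ge\alpha\int_0^1\phi.\tag{16}$$

*Step 3: the gain.* Let $1\le p<\infty$, and suppose that $\Lambda_p(F,k)=C(p)$. Take a subsequence along which

$$a_n^{-1}\inf_{h>0}\|\hat F_{n,h}-F\|_{p,F}\to C(p)\qquad\text{and}\qquad g_n\to g\in\mathcal K.\tag{17}$$

By (4), $g$ is extremal, so it has a constant sign $\varsigma$ on $(0,1)$. Fix $\tau>0$. For large $n$ choose $j=j(n)$ such that

$$(-1)^j=-\varsigma,\qquad\tau N^{-2}<N^{-j}/a_n\le\tau.$$

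Set $h_n=\theta^{j}$ and $v_n=b_{h_n}/a_n$. Then $h_n\to0$, and $|v_n|\le2\tau$ holds $F$-a.e. Because $g$ has no zero in $(0,1)$, dominated convergence gives

$$R(\tau):=\int_0^1\sup_{|y|\le2\tau}\Big||g+y|^p-|g|^p-p\varsigma|g|^{p-1}y\Big|\,du=o(\tau)\qquad(\tau\to0),$$

where $|g|^0\equiv1$. Applying (16) with $\phi=|g|^{p-1}$ yields

$$\limsup_n\|g(F)+v_n\|_{p,F}^p\le C(p)^p-p\tau\alpha N^{-2}\int_0^1|g|^{p-1}+R(\tau).$$

For small $\tau$, the right side is less than $C(p)^p$. By (7), this contradicts (17). □

**Proof of Theorem 2.** Let $O=\mathbb R$ if $p=\infty$. If $p<\infty$, let $O=\{f>0\}$, where $f$ is the continuous density. Fix an extremal $g\ge0$ and $\eta>0$. There is $\chi\in C_c^\infty(O)$ such that

$$\sup_{\|\psi\|_{p,F}\le1}\Big|\int\chi\psi\,dx\Big|<1,\qquad\int\chi\,g(F)\,dx>C(p)-\eta.\tag{18}$$

For $p=\infty$, take a bump function near a maximum of $g(F)$. For $p<\infty$, multiply $f\cdot(g(F)/C(p))^{p-1}$ by a constant slightly below one and by a cutoff with sufficiently large compact support in $O$, and then mollify.

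The functional $\chi\mapsto\int\chi'\,dF$ is not identically zero on $C_c^\infty(O)$. Otherwise $dF$ would be a constant multiple of Lebesgue measure on each component of $O$. This is impossible for a probability measure when $O=\mathbb R$, and it contradicts the continuity of $f$ when $O\ne\mathbb R$. After a small perturbation that preserves (18), we may thus assume $\int\chi'\,dF\ne0$.

By (5),

$$h^{-2}\int\chi b_h\,dx\to-\frac{\sigma^2}2\int\chi'\,dF\qquad(h\to0).$$

So $\int\chi b_h\,dx$ has a fixed sign $\varsigma$ for small $h$. Apply Lemma 2 to $\varsigma g$. For large $j$,

$$\|\varsigma g(F)+v_j\|_{p,F}\ge\int\chi\,g(F)\,dx+\varsigma\int\chi v_j\,dx>C(p)-\eta.$$

Since $\eta$ is arbitrary, $\Lambda_p(F,k)=C(p)$. □

For Theorem 3 we need a converse to Lemma 3 that does not presuppose a density.

**Lemma 6.** *If $\|b_h\|_{1,F}\le Mh^2$ for $0<h\le1$, then $F\in\mathcal F_1$.*

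**Proof.** *Step 1: existence of a density.* Let $e_h=b_h/h=dF*L_h$. Since $|db_h|\le dF+\kappa_h\,dx$, (6) gives

$$V(e_h|e_h|)=2h^{-2}\int|b_h|\,|db_h|\le4M.$$

For real $a,a'$ we have $(a-a')^2\le2\big|a|a|-a'|a'|\big|$. Also, $\|w(\cdot+t)-w\|_1\le|t|V(w)$ for $w$ of bounded variation. Hence

$$\|e_h(\cdot+t)-e_h\|_2^2\le8M|t|.\tag{19}$$

Take a Schwartz function $\chi$ whose Fourier transform has compact support and equals one near zero. Put $u=\chi_{1/2}-\chi$. By (W1), $u=v*u*L$ for some $v\in L_1(\mathbb R)$. Since $\int u=0$, (19) implies

$$\|dF*u_h\|_2\le\|v\|_1\|u_h*e_h\|_2\le ch^{1/2}.$$

The Fourier transform of $dF*u_h$ is supported in $[-c/h,c/h]$. By Plancherel's theorem, translation by $t$ changes this function by at most $ch^{1/2}\min(1,|t|/h)$ in $L_2$. In the sense of distributions,

$$dF=dF*\chi+\sum_{j\ge0}dF*u_{2^{-j}}.$$

Summing the bounds shows that $F$ has a density $f\in L_2(\mathbb R)$ with

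$$\|f(\cdot+t)-f\|_2\le c|t|^{1/2}.\tag{20}$$

*Step 2: boundedness and one-sided limits.* From (5), (20) and $\int L=0$, we get $\|\rho_h'\|_2\le ch^{-1/2}$. For an integer $R\ge1$, put

$$r_h(x)=\int_{-R}^Rm(z)|f(x-hz)-f(x)|\,dz,\qquad\mu_R=\int_{|z|>R-1}m(z)\,dz.$$

Then $\|r_h\|_2\le c(Rh)^{1/2}$. Splitting $\{|z|>R\}$ into unit intervals and using the monotonicity of $m$ gives $\rho_h\le f+r_h+\mu_RQ(h)/h$. So for every $\lambda\ge\mu_RQ(h)/h$,

$$V\big((\rho_h-\lambda)_+^2\big)\le2\int|\rho_h'|f\,dx+2\|\rho_h'\|_2\|r_h\|_2\le c_R,\tag{21}$$

where $c_R$ does not depend on $h\le1$.

The function $\rho_h$ vanishes at infinity. Since $m$ is bounded below near zero, $\sup\rho_h\ge c_1Q(h)/h$ for some $c_1>0$. Take $R$ with $\mu_R\le c_1/2$, and take $\lambda=c_1Q(h)/(2h)$. Then (21) gives $Q(h)\le ch$, so $f$ is bounded.

For each fixed $\lambda>0$, we may now choose $R$ so that (21) holds for all $h\le1$. Letting $h\to0$ shows that $(f-\lambda)_+^2$ has a version of bounded variation. Hence $(f-\lambda)_+$ has a right-continuous version with left limits. These versions converge uniformly as $\lambda\to0$, so $f$ also has such a version, which we now use.

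*Step 3: bounded variation.* Let $m_-=\int_{-\infty}^0m$ and $m_+=\int_0^\infty m$, both of which are positive. For every $y$,

$$\rho_h(y)\to m_+f(y-)+m_-f(y)\qquad(h\to0).\tag{22}$$

Let $x<x'$ be continuity points of $f$ with $f(x)>f(x')$. Put $\bar f=(f(x)+f(x'))/2$ and $y=\inf\{t>x:f(t)\le\bar f\}$. Then $x<y\le x'$, $f(y)\le\bar f$, and $f>\bar f$ on $[x,y)$. Apply (22) at $x$, at $y$, and at continuity points increasing to $y$. This gives

$$\liminf_{h\to0}\int_x^y|\rho_h'|\ge|f(x)-f(y-)|+m_-|f(y-)-f(y)|\ge m_-(f(x)-\bar f).$$

Consequently,

$$\liminf_{h\to0}\int_x^{x'}|\rho_h'|\,f\ge\tfrac14\min(m_-,m_+)\,|f(x)^2-f(x')^2|.$$

By reflection, this also holds when $f(x)<f(x')$. Sum over any finite partition by continuity points, and use $\int|\rho_h'|f\le2M/\sigma^2$. Since continuity points are dense and $f$ is right-continuous, $V(f^2)<\infty$. □

**Proof of Theorem 3.** (i) Condition (3) says that $h_n^2=o(a_n)$. By Lemma 3, $\|b_{h_n}\|_{p,F}=o(a_n)$. By (7) and Finkelstein's theorem, the limit points of $a_n^{-1}\|\hat F_{n,h_n}-F\|_{p,F}$ are the numbers $\|g\|_p$ with $g\in\mathcal K$. The largest is $C(p)$.

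(ii) Suppose that $h^{-2}\|b_h\|_{p,F}$ were bounded on $(0,1]$. Lemma 6 would give $F\in\mathcal F_1$, and in particular a bounded density. For $p>1$, Lemma 4 would then give $F\in\mathcal F_p$. Since $F\notin\mathcal F_p$, there are therefore $t_j\downarrow0$ with

$$R_j:=t_j^{-2}\|b_{t_j}\|_{p,F}\to\infty.$$

As $|b_h|\le1$, we have $t_j^2R_j^{1/2}\le t_j\to0$. Also $a_{n+1}/a_n\to1$. After passing to a subsequence, we can thus choose integers $0=n_0<n_1<n_2<\cdots$ with $a_{n_j}\sim t_j^2R_j^{1/2}$.

Set $h_n=t_j$ for $n_{j-1}<n\le n_j$. Since $a_n$ is eventually decreasing, on these blocks we have, for large $j$,

$$h_n^2/a_n\le t_j^2/a_{n_j}\sim R_j^{-1/2}\to0.$$

So (3) holds. On the other hand, (9) gives

$$a_{n_j}^{-1}\|\hat F_{n_j,t_j}-F\|_{p,F}\ge(1+o(1))R_j^{1/2}-\|g_{n_j}\|_\infty\to\infty.\qquad\square$$

## References

1. Smirnov, N.V. An approximation to the distribution laws of random quantities determined by empirical data. *Uspekhi Mat. Nauk* **1944**, *10*, 179–206.
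2. Chung, K.L. An estimate concerning the Kolmogoroff limit distribution. *Trans. Am. Math. Soc.* **1949**, *67*, 36–50.
3. Finkelstein, H. The law of the iterated logarithm for empirical distributions. *Ann. Math. Statist.* **1971**, *42*, 607–615.
4. Gajek, L.; Kałuszka, M.; Lenic, A. The law of the iterated logarithm for $L_p$-norms of empirical processes. *Statist. Probab. Lett.* **1996**, *28*, 107–110.
5. Nadaraya, E.A. Some new estimates for distribution functions. *Theory Probab. Appl.* **1964**, *9*, 497–500.
6. Yamato, H. Uniform convergence of an estimator of a distribution function. *Bull. Math. Statist.* **1973**, *15*, 69–78.
7. Winter, B.B. Convergence rate of perturbed empirical distribution functions. *J. Appl. Probab.* **1979**, *16*, 163–173.
8. Degenhardt, H.J.A. Chung–Smirnov property for perturbed empirical distribution functions. *Statist. Probab. Lett.* **1993**, *16*, 97–101.
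9. Mason, D.M.; Swanepoel, J.W.H. Uniform in bandwidth limit laws for kernel distribution function estimators. *IMS Collections* **2013**, *9*, 241–253.
10. Cheng, F. The law of the iterated logarithm for $L_p$-norms of kernel estimators of cumulative distribution functions. *Mathematics* **2024**, *12*, 1063.
11. Azzalini, A. A note on the estimation of a distribution function and quantiles by a kernel method. *Biometrika* **1981**, *68*, 326–328.
12. Shirahata, S.; Chu, I.-S. Integrated squared error of kernel-type estimator of distribution function. *Ann. Inst. Statist. Math.* **1992**, *44*, 579–591.
13. Chacón, J.E.; Monfort, P.; Tenreiro, C. Fourier methods for smooth distribution function estimation. *Statist. Probab. Lett.* **2014**, *84*, 223–230.
14. Butzer, P.L.; Nessel, R.J. *Fourier Analysis and Approximation*; Academic Press: New York, NY, USA, 1971.
15. Shapiro, H.S. *Smoothing and Approximation of Functions*; Van Nostrand Reinhold: New York, NY, USA, 1969.
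16. Rudin, W. *Fourier Analysis on Groups*; Interscience: New York, NY, USA, 1962.
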